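\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Locally Private Contextual Bandits with Adversarial Rewards:\\ Square-Root Regret from One Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear contextual bandits under local differential privacy (LDP) when contexts are i.i.d.\ from an unknown distribution and every user has her own reward parameter, chosen by an oblivious adversary. Existing LDP algorithms for linear bandits allow adversarial rewards or private contexts, but not both. We give an $\varepsilon$-LDP algorithm with regret $\tO(d^2\sqrt T/\varepsilon)$ for every distribution of bounded contexts. The rate in $T$ and $\varepsilon$ is optimal up to logarithms. Apart from the factor $1/\varepsilon$, it matches the best efficient non-private bound for general action sets. Each user solves at most six linear optimization problems and sends at most one bit. The algorithm never estimates a covariance matrix. Its reward estimator comes from a Markov chain, which we analyze by time reversal without any mixing assumption. Further, we show that if contexts and parameters are both adversarial, LDP forces regret $\Omega(T/\sqrt d)$ for exponentially many rounds, on instances where the non-private regret is $\mathcal O(d\sqrt T)$.
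\end{abstract}

\section{Introduction}

A bandit algorithm that recommends items or treatments learns from personal data. Local Differential Privacy (LDP) \cite{kasi} asks each user to randomize her data before it leaves her device, so that the server need not be trusted. Zheng et al.\ \cite{zheng} studied what this costs in regret, and treated two kinds of problems separately.

In context-free bandits, only the observed reward is private. Adding noise to it multiplies the regret by about $1/\varepsilon$, even if the reward functions are adversarial \cite{agarwal,zheng}.

In contextual bandits, the action set of each user is private too. For a \emph{fixed} reward parameter, Zheng et al.\ obtained $\tO(T^{3/4}/\varepsilon)$ regret and conjectured that the exponent is tight. Later work reached $\sqrt T$, first under an eigenvalue condition \cite{han} and then without one \cite{lsw,cr,clrs}. These algorithms learn one parameter shared by all users, and give no guarantee when tastes differ or drift arbitrarily.

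The model containing both problems is the adversarial linear contextual bandit of Neu and Olkhovskaya \cite{neu}: contexts are i.i.d., and the parameter may change in every round. Its known $\sqrt T$ algorithms need extensive access to the context distribution. They know it or simulate it \cite{neu,dai}, or they store past contexts and evaluate each new policy on them \cite{lwz,vanerven}. The reason is that the usual unbiased reward estimator inverts the covariance matrix of the \emph{current} policy, and an adversary can keep that policy moving. Under LDP no context can be stored. Moreover, estimating a single expectation to accuracy $T^{-1/2}$ already takes order $T$ users.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Contexts & Parameter & Previous LDP Regret & Our LDP Regret & Non-Private Regret\\ \hline
i.i.d. & fixed & $\tO(d^{5/2}\sqrt T/\varepsilon)$ \cite{clrs} & $\tO(d^2\sqrt T/\varepsilon)$ & $\tO(d\sqrt T)$ \cite{abbasi}\\ \hline
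adversarial & fixed & $\tO(d^{3/2}\sqrt T/\varepsilon)^\dagger$ \cite{cr} & -- & $\tO(d\sqrt T)$ \cite{abbasi}\\ \hline
i.i.d. & adversarial & none & $\tO(d^2\sqrt T/\varepsilon)$ & $\tO(d^2\sqrt T)$, $\tO(d\sqrt T)^\dagger$ \cite{lwz}\\ \hline
adversarial & adversarial & none & $\Omega(T/\sqrt d)$ & $\mathcal O(d\sqrt T)^\dagger$ \cite{auer}\\ \hline
\end{tabular}
\caption{Linear contextual bandits. A dagger marks exponential running time. The last row concerns two actions with binary features, linear comparator policies, and $T\le 2^d/(128d)$.}
\label{tab}
\end{table}

This leaves the following question: is $\sqrt T$ regret possible under LDP when contexts are private and rewards are adversarial at the same time?

\medskip\noindent\textbf{Our Contributions:} The answer is yes (see Table \ref{tab}).

\textbf{(1)} We give an $\varepsilon$-LDP algorithm with expected regret $\tO(d^2\sqrt T/\varepsilon)$ against the best policy (Theorem \ref{thm:main}). It needs no simulator, public data, eigenvalue condition or bound on the number of actions. As in \cite{zheng}, the adversary is oblivious.

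\textbf{(2)} The algorithm makes at most six linear optimization calls per round, all on the current action set, and stores $\mathcal O(d^2+d\log T)$ numbers. To our knowledge, no $\mathrm{poly}(d)\sqrt T$ algorithm with either property was known for this problem, even without privacy.

\textbf{(3)} Making the contexts adversarial as well rules out $\mathrm{poly}(d)\,T^{1-c}$ regret under LDP for every $c>0$, although the instances are learnable without privacy (Theorem \ref{thm:lower}).

\medskip\noindent\textbf{Comparison with Prior Work:} We know of no earlier LDP guarantee for our problem. The closest private results are \cite{lsw,cr,clrs}, which assume a fixed parameter. They showed that first absolute moments govern LDP regression, and our potential has this form too. Richard \cite{richard} runs a private Exp3 in each of finitely many contexts, with regret linear in their number. The closest non-private results are \cite{lwz,vanerven}. Both obtain $\tO(d^2\sqrt T)$ from stored contexts, and \cite{vanerven} improves this when there are few actions. Even for a fixed action set, the oracle-efficient algorithm of Ito et al.\ \cite{ito} makes $\mathrm{poly}(d,\log T)$ calls per round.

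Several of our tools are borrowed. Users follow a perturbed leader \cite{kv}. The acceptance step of our chain uses Poisson coins from exact simulation \cite{beskos}. The time-reversal argument is modeled on the forward--backward martingales of Lyons and Zheng \cite{lyons} and the work relations of Jarzynski \cite{jarzynski} and Crooks \cite{crooks}. Restarting on negative regret appears in \cite{ble}, canceling the comparator's estimation error by a negative term in \cite{lee}, and dyadic aggregation in \cite{dnpr}. Theorem \ref{thm:lower} combines the LDP hardness of parities \cite{kasi} with their correlation with majorities \cite{kkms}.

\section{Preliminaries}

\textbf{Notations:} Norms are Euclidean, and $\norm{x}_M=\sqrt{x^\top Mx}$. For a compact set $\X$, let $h_\X(w)=\max_{x\in\X}\ip{x,w}$. Maximizers are selected by a fixed measurable rule. Throughout, $0<\varepsilon\le1$.

Users arrive in sequence and are contacted once. The server's instructions to a user may depend on its own randomness and on earlier messages.

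\begin{definition}[LDP]
An algorithm is $\varepsilon$-LDP if, for every instruction, the randomized map $\mathcal Q$ from a user's data to her message satisfies $\Pr[\mathcal Q(D)\in U]\le e^\varepsilon\Pr[\mathcal Q(D')\in U]$ for all data $D,D'$ and measurable $U$. The data include her context, parameter, action and reward.
\end{definition}

Our only mechanism is randomized response. Let $\clip$ be the projection onto $[-\varepsilon/3,\varepsilon/3]$, and let $\RR(w)$ be a random sign with mean $\clip(w)$.

Next we specify the problem. The adversary fixes $\theta_1,\dots,\theta_T$ in the unit ball of $\R^d$. The contexts $\X_t$ are nonempty compact subsets of the unit ball, drawn i.i.d.\ from an unknown distribution. User $t$ plays $x_t\in\X_t$ and observes $y_t\in[-2,2]$. Its mean, given everything drawn before it, is $\ip{x_t,\theta_t}$. A policy is any measurable map with $\pi(\X)\in\X$, and
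\[
\Reg_T=\sup_\pi\ \E\sum_{t=1}^T\ip{\pi(\X_t)-x_t,\theta_t}.
\]
Write $h(w)=\E h_\X(w)$. The supremum is attained by the policy that is greedy for $\sum_t\theta_t$. We denote its mean action by $x^*$.

\section{Adversarial Contextual Bandits Learning with LDP Guarantee}\label{sec:main}

We divide the users into $n$ blocks of size $9\ell$; leftover users act arbitrarily and send nothing. The parameters are
\begin{gather*}
\ell=\lceil\log_2T\rceil,\qquad n=\lfloor T/(9\ell)\rfloor,\qquad \Lambda=d\ell,\qquad \beta=\frac{\varepsilon}{2000\,\ell^{3/2}},\\
\tau=\frac1{4\sqrt{n\Lambda}},\qquad \rho=C_\rho\Lambda,\qquad a=\frac{c_a}{d\,\ell^{5/2}\sqrt n}.
\end{gather*}
The universal constants $C_\rho$ and $c_a\le1$ are fixed in the proof, in this order.

\subsection{Warm-Up: An Estimator without a Covariance Matrix}

This subsection defines the policies and motivates the algorithm. The server keeps a state $z=(L,\xi)\in\R^{2d}$. Here $L$ is a scaled estimate of the cumulative parameter, and $\xi$ is an exploration direction. A user privately draws a standard logistic variable $\zeta$ and a vector $\omega\sim\mathcal N(0,d\beta^{-2}I)$. She plays the action $x$ in
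\begin{equation}\label{eq:play}
(x,s)\in\argmax_{x\in\X,\ s\in\{\pm1\}}\ip{x,(L+\zeta\xi+\omega)+s\xi}.
\end{equation}
Her local potential and its population average are
\[
\phi(z)=\beta\max_{x\in\X}\big\{\ip{x,L+\zeta\xi+\omega}+|\ip{x,\xi}|\big\}+\frac{\norm\xi}{\sqrt n},
\qquad \Phi(z)=\E_{\X,\zeta,\omega}\,\phi(z).
\]

Apart from the small contribution of the last term, $\nabla_\xi\Phi=\beta\,\E[(\zeta+s)x]$. So the bit $b=\RR(\beta(\zeta+s)y)$ has mean close to $\ip{\nabla_\xi\Phi,\theta}$. Suppose that $\xi$ had density proportional to $e^{-\Phi(L,\cdot)}$. Integration by parts would give
\[
\E\big[\xi\,\nabla_\xi\Phi^\top\big]=I,\qquad\text{and hence}\qquad \E[b\xi]\approx\theta .
\]
Thus the matrix that one normally has to estimate and invert is the identity, whatever the context distribution.

The server does not know $\Phi$, but it can run a Metropolis-type chain for this density. To test a proposal, it asks a $\mathrm{Poisson}(1)$ number of users for bits whose mean is the proposed change $\Delta$ in $\Phi$. All bits are $-1$ with probability $e^{-(1+\Delta)/2}$, and accepting on this event satisfies detailed balance.

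The difficulty is that the chain need not mix. In directions that few users explore, it can relax more slowly than $L$ moves, and then $b\xi$ is biased. Our key inequality (Lemma \ref{lem:master}) bounds the accumulated error in terms of the \emph{surplus}: the amount by which the learner has outperformed the estimated best policy. So either the estimates are accurate, or the learner is far enough ahead to restart for free.

\subsection{LDP Adversarial Linear Contextual Bandits}

An \emph{epoch} is the period between two restarts. Its blocks are numbered $k=0,1,\dots$. We write $z^c=(L+c\xi,\xi)$ for $c\in\R$, and $z+g=(L,\xi+g)$ for $g\in\R^d$.

To monitor its surplus, the server needs $h(L_k)$, which it estimates through increments. For a dyadic interval $I=[j,j+2^i)$, with $2^i$ dividing $j$, put $D_I=\norm{L_{j+2^i}-L_j}$. In each of the blocks $j+2^i,\dots,j+2^{i+1}-1$, one \emph{probe} user sends
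\begin{equation}\label{eq:probe}
\RR\Big(\beta\,\frac{h_{\X_t}(L_{j+2^i})-h_{\X_t}(L_j)}{D_I}\Big),
\end{equation}
where $0/0=0$. Let $H_I$ be $D_I$ times the average of these bits.

At block $k$, set $t_i=2^i\max\{0,\lfloor(k+1)/2^i\rfloor-1\}$. Then $k=t_0\ge t_1\ge\dots\ge t_\ell=0$, and $[t_{i+1},t_i)$ consists of at most two dyadic intervals of length $2^i$. Their probes have all reported by the end of block $k$, since $t_i+2^i\le k+1$ whenever $t_i>0$. This gives a partition $\mathcal P_k$ of $[0,k)$ into at most $2\ell$ intervals. Algorithm \ref{alg} contains the full procedure.

\begin{algorithm}[t]
\caption{Adversarial Linear Contextual Bandits with LDP}\label{alg}
\DontPrintSemicolon
\textbf{Input:} privacy parameter $\varepsilon$, horizon $T$\;
\textbf{Initialize (at each restart):} set $k=0$ and draw $z_0=(L_0,\xi_0)$ uniformly from $[0,1/d]^{2d}$\;
\For{each block}{
Draw $g\in\{\pm1\}^d$ and $u\in[-1,1]$ uniformly, and $N\sim\mathrm{Poisson}(1)$. Assign the roles below to distinct users by a uniformly random permutation of the block\;
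\textbf{For each local user $t$:}\;
Draw $\zeta,\omega$, choose $(x_t,s_t)$ by \eqref{eq:play} at $z_k$, play $x_t$ and observe $y_t$\;
One \emph{signal} user sends $b_k=\RR(\beta(\zeta+s_t)y_t)$\;
One \emph{reward} user sends $o_k=\RR(\beta y_t)$\;
For each $b\in\{\pm1\}$, $\min\{N,3\ell\}$ \emph{testers} send $\RR\big(\phi(z_k^{ab}+ug)-\phi(z_k^{ab})\big)$\;
For each $i\ge0$ with $2^i\le k$, one \emph{probe} sends \eqref{eq:probe}\;
\textbf{For the server:}\;
Set $L_{k+1}=L_k+ab_k\xi_k$\;
Set $\xi_{k+1}=\xi_k+ug$ if no tester for $b=b_k$ sent $+1$, and $\xi_{k+1}=\xi_k$ otherwise\;
Compute $\hat S_k=a\sum_{j<k}o_j-\sum_{I\in\mathcal P_k}H_I$ and $\Sigma_k=I+\sum_{j\le k}\xi_j\xi_j^\top$\;
Toss a coin with heads probability $\tau\norm{\xi_k}_{\Sigma_k^{-1}}$\;
If it shows heads or $\hat S_k\ge\rho$, restart; otherwise increase $k$ by one\;
}
\end{algorithm}

The coin deals with comparators whose rewards are estimated poorly. Their estimation error grows with $|\ip{x^*,\xi_k}|$, and a restart at block $k$ contributes a negative multiple of the same quantity to the regret.

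Acting takes two linear optimization calls, and reporting takes at most four more. The server uses $\mathcal O(d^2+d\ell)$ memory and arithmetic operations per block. We now state the privacy and utility guarantees, which are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:privacy}
Algorithm \ref{alg} is $\varepsilon$-LDP.
\end{theorem}

\begin{theorem}\label{thm:main}
There are universal constants $C_\rho,c_a$ such that, for every context distribution and every sequence $\theta_1,\dots,\theta_T$, Algorithm \ref{alg} satisfies
\[
\Reg_T\le\mathcal O\Big(\frac{d^2\sqrt T\log^6T}{\varepsilon}\Big).
\]
\end{theorem}

Two stochastic arms already force regret $\Omega(\min\{T,\sqrt T/\varepsilon\})$ \cite[Theorem 1]{richard}. So the dependence on $T$ and $\varepsilon$ is optimal up to logarithms. We do not determine the dependence on $d$: the best lower bound we know is $\Omega(d\sqrt T/\varepsilon)$, proved for a fixed parameter \cite{cr}.

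\section{Limits of LDP under Adversarial Contexts and Rewards}\label{sec:lower}

Now let the adversary fix the pairs $(\X_t,\theta_t)$ in advance. We compare only with linear policies $\X\mapsto\argmax_{x\in\X}\ip{x,w}$, and we only allow contexts $\{\pm\sigma/\sqrt d\}$ with $\sigma\in\{\pm1\}^d$. There are $2^{\mathcal O(d^2)}$ such policies, so without privacy Exp4 \cite{auer} has regret $\mathcal O(d\sqrt T)$.

\begin{theorem}\label{thm:lower}
Let $T\le2^d/(128d)$. For every $\varepsilon$-LDP algorithm there is a sequence of this form on which its expected regret against the best linear policy is at least $T/\sqrt{8d}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together with \cite{cr} and Theorem \ref{thm:main}, this decides for every row of Table \ref{tab} whether LDP permits $\mathrm{poly}(d,\log T)\sqrt T/\varepsilon$ regret. It does so exactly when at most one of the two sequences is adversarial.

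\section{Conclusions}

We have shown that linear bandits with private i.i.d.\ contexts and adversarial rewards can be learned under LDP at the optimal rate in $T$ and $\varepsilon$, from one bit per user. The algorithm replaces covariance estimation by a Markov chain, and it restarts before the chain's lag can do harm. The right power of $d$ remains open. So does the case of adaptive adversaries, since our time reversal requires the parameters to be fixed in advance.

\medskip\noindent\textbf{Broader Impact}\\
Our guarantee protects contexts and rewards without assuming that users share their preferences. It covers the messages sent to the server, so actions must stay on the user's device. Constants and logarithmic factors are not tuned for deployment.

\appendix
\section{Omitted Proofs in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
The server assigns roles without seeing the users' data. Each user sends at most one bit, whose mean lies in $[-\varepsilon/3,\varepsilon/3]$ for all data. Every likelihood ratio is therefore at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.
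\end{proof}

We turn to Theorem \ref{thm:main}. Since $\Reg_T\le2T$, we may assume that $\sqrt T$ exceeds a large constant times $d^2\ell^6/\varepsilon$. In particular $T$ is large, $d^4\le T$, and $\sqrt{d/n}\le\beta$. We always have $a\le n^{-1/2}$, and $\norm{\xi_k}\le n\sqrt d$ for $k<n$. The letter $C$ denotes universal constants that do not depend on $C_\rho$ or $c_a$. We write $\mu=e^{-\Phi}$, and $\partial_v$ for the derivative with respect to $\xi$ in direction $v$.

\subsection{Properties of the Potential}

\begin{lemma}[Small Increments]\label{lem:inc}
Fix $z$ and $|u|\le2$, and let $\Delta=\phi(z+ug)-\phi(z)$. Then $\E_{g,\X,\zeta,\omega}|\Delta-\clip(\Delta)|\le T^{-10}$.
\end{lemma}
\begin{proof}
We have $|\zeta|\le25\ell$ except with probability $2T^{-25}$. Fix such a $\zeta$, a context $\X$ and a sign $s$. Put $w=L+(\zeta+s)\xi$ and $t=u(\zeta+s)$, so that $|t|\le52\ell\le1/\beta$. Let $x(\omega)$ maximize $\ip{x,w+\omega}$ over $\X$. Then
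\[
t\ip{x(\omega),g}\le h_\X(w+\omega+tg)-h_\X(w+\omega)\le t\ip{x(\omega+tg),g}.
\]
By Hoeffding's inequality, $|\ip{x(\omega),g}|>10\sqrt\ell$ has probability at most $2T^{-50}$. The density of the law of $(g,\omega+tg)$ relative to that of $(g,\omega)$ has second moment $e^{t^2\beta^2}\le e$. By Cauchy--Schwarz, $|\ip{x(\omega+tg),g}|>10\sqrt\ell$ thus has probability at most $CT^{-25}$.

Applying this to both signs gives $|\Delta|\le520\beta\ell^{3/2}+2\sqrt{d/n}\le\varepsilon/3$, except with probability $CT^{-25}$. Since $\E\Delta^2\le Cd$, Cauchy--Schwarz finishes the proof.
\end{proof}

Let $p$ be the logistic density. It satisfies $|p'|,|p''|\le p$ and $p(t-c)\le e^{|c|}p(t)$. Define the convex function
\[
U(w,\xi)=\E\max_{x\in\X,\,s=\pm1}\ip{x,w+\omega+s\xi},\qquad\text{so that}\qquad
\Phi(z)=\beta\int p(t)U(L+t\xi,\xi)\,dt+\frac{\norm\xi}{\sqrt n}.
\]
For the maximizer $(x,s)$, put $U_1=\E[x]$ and $U_2=\E[sx]$. These have norm at most one and form a subgradient of $U$. For a vector $\vartheta$ in the unit ball define, with $U,U_1,U_2$ evaluated at $(L+t\xi,\xi)$,
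\[
r(z)=\int p(t)\ip{\vartheta,U_1}\,dt,\qquad
m(z)=\beta\int p(t)\ip{\vartheta,tU_1+U_2}\,dt,\qquad
G(z)=-\beta\int p'(t)\,U\,dt.
\]
For a user with parameter $\vartheta$, we have $r=\E y$ and $m=\E[\beta(\zeta+s)y]$. Finally, let $\Gamma(z)=\Phi(z)-\beta h(L)$.

\begin{lemma}\label{lem:calc}
The following hold.
\begin{enumerate}
\item[(i)] $\Phi$ is convex, and $\Phi$ and $G$ are $C$-Lipschitz. For the mean action $\bar x$ of any policy,
$\Phi(z)\ge\beta\ip{\bar x,L}+\beta|\ip{\bar x,\xi}|+\norm\xi/\sqrt n$. In particular, $\Gamma(z)\ge\norm\xi/\sqrt n$.
\item[(ii)] $\frac d{dc}\Phi(z^c)=G(z^c)$, and $|G(z^c)|\le C\,\Gamma(z)$ for $|c|\le1$.
\item[(iii)] $|m|\le3\beta$. The first two derivatives of $r(z^c)$ and $m(z^c)$ in $c$ are bounded by $C$.
\item[(iv)] For almost every $z$, $|\partial_\vartheta\Phi-m|\le n^{-1/2}$ and $\dot m:=\frac d{dc}m(z^c)|_{c=0}=\partial_\vartheta G-\beta r$.
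\end{enumerate}
\end{lemma}
\begin{proof}
(i) Convexity and the Lipschitz bounds are inherited from $U$. For the lower bound, insert the policy's action into the maximum defining $\phi$, and use $\E\zeta=0$, $\E\omega=0$ and Jensen's inequality. The policy $\pi_L$ that is greedy for $L$ gives the bound on $\Gamma$.

(ii) A change of variables gives $\Phi(z^c)=\beta\int p(t-c)U(L+t\xi,\xi)\,dt+\norm\xi/\sqrt n$, which proves the first claim. Let $f(t)=U(L+t\xi,\xi)-h(L)$ and $\gamma=\E|\ip{\pi_L(\X),\xi}|$. Inserting $\pi_L$ gives $f(t)\ge\gamma+t\,\E\ip{\pi_L(\X),\xi}$. Hence $\int pf\ge\gamma$ and $f(t)\ge-|t|\gamma$. It follows that
\[
\int p|f|\le\int pf+2\gamma\,\E|\zeta|\le C\int pf\le C\,\Gamma(z)/\beta .
\]
As $\int p'=0$, we have $G(z^c)=-\beta\int p'(t-c)f(t)\,dt$. The second claim follows from $|p'(t-c)|\le e\,p(t)$.

(iii) The first claim holds because $\E|\zeta|=2\ln2$. The same change of variables gives
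\begin{equation}\label{eq:mshift}
m(z^c)=\beta\int p(t-c)\ip{\vartheta,(t-c)U_1+U_2}\,dt,
\end{equation}
with $U_1,U_2$ still evaluated at $(L+t\xi,\xi)$, and similarly for $r$. The first two derivatives of $p(t)$ and $tp(t)$ are integrable, which gives the bounds.

(iv) By Fubini, for almost every $z$ the function $U$ is differentiable at $(L+t\xi,\xi)$ for almost every $t$. Differentiating under the integral gives $\partial_\vartheta\Phi=m+\partial_\vartheta\norm\xi/\sqrt n$ and $\partial_\vartheta G=-\beta\int p'(t)\ip{\vartheta,tU_1+U_2}\,dt$. Now differentiate \eqref{eq:mshift} at $c=0$.
\end{proof}

\subsection{An Exactly Reversible Update}

Let $\vartheta_k$ be the average of $\theta_t$ over block $k$. Define $r_k,m_k$ as above with $\vartheta=\vartheta_k$. The average expected reward in the block is $r_k(z_k)$, so
\begin{equation}\label{eq:blocks}
\Reg_T\le18\ell+9\ell\ \E\sum_{\text{epochs}}\sum_k\big(\ip{x^*,\vartheta_k}-r_k(z_k)\big).
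\end{equation}
Write $z_k'=(L_{k+1},\xi_k)$, and define
\[
\alpha(z,\bar z)=\exp\Big(-\frac{1+\Phi(\bar z)-\Phi(z)}2\Big)\one\{|\Phi(\bar z)-\Phi(z)|\le1\}.
\]
This lies in $\{0\}\cup[1/e,1]$ and satisfies detailed balance: $\mu(z)\alpha(z,\bar z)=\mu(\bar z)\alpha(\bar z,z)$. The \emph{ideal update} draws $b_k$ with mean $m_k(z_k)$, draws $(g,u)$ independently, and accepts with probability $\alpha(z_k',z_k'+ug)$.

The real update is close to the ideal one. The signal is clipped only if $|\zeta|>25\ell$, which changes its mean by at most $T^{-10}$. Truncating $N$ matters with probability at most $CT^{-3}$. Without truncation, the test for sign $b$ accepts with probability $e^{-(1+\bar\Delta)/2}$, where $\bar\Delta$ is the mean of a tester's bit given $(g,u)$. Since $|\bar\Delta|\le1/3$, this differs from $\alpha(z_k^{ab},z_k^{ab}+ug)$ by at most $2|\bar\Delta-\Phi(z_k^{ab}+ug)+\Phi(z_k^{ab})|$. By Lemma \ref{lem:inc}, that difference has expectation at most $2T^{-10}$.

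Distinct roles use distinct users, and the signal user's position is uniform. So, given the earlier blocks, the joint law of $b_k$, $g$, $u$ and the acceptance decision is within total variation $CT^{-3}$ of the ideal law. We replace these four variables by ideal ones in every block, using a maximal coupling. This changes the right side of \eqref{eq:blocks} by at most $C$. The reward and probe bits are never clipped, and keep their conditional means given the earlier blocks.

From now on we use the ideal update. Fix an epoch and condition on everything before it. The vectors $\vartheta_k$ are then deterministic, because the adversary is oblivious. For the analysis, we continue the epoch's process up to the horizon, ignoring restarts. All states have Lebesgue densities, so statements that hold almost everywhere apply to them almost surely.

\subsection{Time Reversal}

Define
\[
\cL_jF=\partial_{\vartheta_j}F-F\,\partial_{\vartheta_j}\Phi,\qquad
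J_j(z)=\sum_{b=\pm1}\frac{\mu(z^{-ab})}{\mu(z)}\cdot\frac{1+b\,m_j(z^{-ab})}2 .
\]
The shear $z\mapsto z^c$ preserves Lebesgue measure. Hence the update of $L$ in block $j$ maps the density $\mu$ to $J_j\mu$. We do not need $\mu$ to be integrable.

\begin{lemma}[Time Reversal]\label{lem:rev}
Fix $k$ and deterministic Lipschitz functions $F_0,\dots,F_{k-1}$, with Lipschitz constants $\kappa_j$. Put $B_j=|F_j|+\kappa_j\sqrt d$. With probability at least $1-2e^{-10\Lambda}$,
\[
\sum_{j<k}\cL_jF_j(z_j')\le\sum_{j<k}\ln J_j(z_j')-\Phi(z_k)+C\Lambda+C\ell\sum_{j<k}B_j(z_j')^2 .
\]
\end{lemma}
\begin{proof}
We construct a function of each move of $\xi$ whose mean is nearly $\cL_jF_j$ forward in time and nearly zero backward in time. We drop the index $j$ until Step 3. Note that $B(z+ug)\le2B(z)$ for $|u|\le1$.

\emph{Step 1: two identities.} Let $q(u)=1-|u|$ and
\[
\Psi(z,g,u)=\frac{2\ip{\vartheta,g}}{\mu(z)}\Big[q(u)\,\partial_g(F\mu)(z)-q'(u)\,(F\mu)(z)\Big].
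\]
For almost all $z$ and $\bar z$,
\begin{equation}\label{eq:two}
\E_{g,u}\Psi(z,g,u)=\cL F(z),\qquad \E_{g,u}\big[\mu(\bar z-ug)\,\Psi(\bar z-ug,g,u)\big]=0 .
\end{equation}
The first identity uses $\int_{-1}^1q=1$, $\int_{-1}^1q'=0$ and $\E gg^\top=I$. In the second, the integrand is $-2\ip{\vartheta,g}\frac d{du}[q(u)(F\mu)(\bar z-ug)]$, and $q(\pm1)=0$.

\emph{Step 2: truncation.} Call a move $(z,g,u)$ \emph{regular} if
\[
|\Phi(z+ug)-\Phi(z)|\le1,\qquad|\partial_g\Phi(z)|\le1,\qquad|\ip{\vartheta,g}|\le10\sqrt\ell .
\]
Fix a point $\bar z$, and let $f(t)=\Phi(\bar z+tg)-\Phi(\bar z)$. Lemma \ref{lem:inc} and Markov's inequality give $f(\pm2)\le1/2$, except with probability $12T^{-10}$ over $g$. By convexity, $|f|\le1/4$ and $|f'|\le3/4$ on $[-1,1]$ in that case. So the random move $(\bar z,g,u)$ out of $\bar z$ is irregular with probability at most $T^{-8}$. The same holds for the random move $(\bar z-ug,g,u)$ into $\bar z$.

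Let $\psi=\Psi(z,g,u)/\alpha(z,z+ug)$ if the move is regular and accepted, and $\psi=0$ otherwise. Then $|\psi|\le C\sqrt\ell\,B(z)$, and $|\Psi|\le CdB(z)$ for every move. Given the starting point $z$, the mean of $\psi$ is $\E[\Psi\,\one_{\rm regular}]$, which is within $B(z)/T$ of $\cL F(z)$.

Given an endpoint $\bar z$, define a backward variable $\tilde\psi$ as follows. Draw $(g,u)$. With probability $\alpha(\bar z,\bar z-ug)$, let $\tilde\psi$ be the value of $\psi$ on the accepted move $(\bar z-ug,g,u)$; otherwise let $\tilde\psi=0$. Detailed balance gives
\[
\E\tilde\psi=\E_{g,u}\Big[\frac{\mu(\bar z-ug)}{\mu(\bar z)}\,\Psi(\bar z-ug,g,u)\,\one_{\rm regular}\Big].
\]
By convexity the ratio is at most $\exp(u\ip{\nabla_\xi\Phi(\bar z),g})$, whose second moment is at most $C$. Thus \eqref{eq:two} and Cauchy--Schwarz give $|\E\tilde\psi|\le CdB(\bar z)T^{-4}\le B(\bar z)/T$.

Put $V=C_0(\ell B^2+T^{-2})$ for a large universal $C_0$. Hoeffding's lemma now yields
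\begin{equation}\label{eq:mgf}
\E\big[e^{\cL F(z)-\psi}\mid z\big]\le e^{V(z)},\qquad \E\big[e^{\tilde\psi}\mid\bar z\big]\le e^{V(\bar z)} .
\end{equation}

\emph{Step 3: the forward bound.} Let $\psi_j$ be the value of $\psi$ on the move from $z_j'$ to $z_{j+1}$. Iterate the first inequality of \eqref{eq:mgf} and apply Markov's inequality. With probability at least $1-e^{-10\Lambda}$,
\begin{equation}\label{eq:fwd}
\sum_{j<k}\big(\cL_jF_j(z_j')-\psi_j\big)\le\sum_{j<k}V_j(z_j')+10\Lambda .
\end{equation}

\emph{Step 4: the backward bound.} Let
\[
W_k=\prod_{j<k}\frac{e^{\psi_j-V_j(z_{j+1})}}{J_j(z_j')},
\]
and let $\nu_k$ be the density of the measure $A\mapsto\E[W_k\one\{z_k\in A\}]$. On the initial cube $\Phi\le\beta\,\E\norm\omega+C\le d+C$. So $\nu_0\le M\mu$ with $M=d^{2d}e^{d+C}$.

Suppose that $\nu_j\le M\mu$. After the update of $L$ and division by $J_j$, the density is still at most $M\mu$. After the update of $\xi$ and multiplication by $e^{\psi_j}$, the density at $\bar z$ is at most
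\[
M\,\E_{g,u}\Big[\mu(\bar z-ug)\,\alpha(\bar z-ug,\bar z)\,e^{\psi}+\mu(\bar z)\big(1-\alpha(\bar z,\bar z+ug)\big)\Big]
=M\mu(\bar z)\,\E\big[e^{\tilde\psi}\mid\bar z\big].
\]
Here $\psi$ is evaluated on the accepted move $(\bar z-ug,g,u)$. The equality uses detailed balance and the symmetry of $u$. By \eqref{eq:mgf}, $\nu_{j+1}\le M\mu$.

Every state lies in $[-T^2,T^2]^{2d}$. Therefore $\E[W_ke^{\Phi(z_k)}]=\int\nu_k/\mu\le M(2T^2)^{2d}\le e^{C\Lambda}$. By Markov's inequality, with probability at least $1-e^{-10\Lambda}$,
\[
\sum_{j<k}\psi_j\le\sum_{j<k}\big(\ln J_j(z_j')+V_j(z_{j+1})\big)-\Phi(z_k)+C\Lambda .
\]
Add \eqref{eq:fwd} and use $V_j(z_{j+1})\le4V_j(z_j')$.
\end{proof}

Write $\Gamma_k=\Gamma(z_k)$, and define the surplus by
\[
S_k=a\beta\sum_{j<k}r_j(z_j)-\beta h(L_k).
\]

\begin{lemma}[Surplus Controls Error]\label{lem:master}
Fix $k$ and deterministic vectors $v_0,\dots,v_{k-1}$. With probability at least $1-3e^{-10\Lambda}$,
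\[
\sum_{j<k}\ip{v_j,\vartheta_j-b_j\xi_j}\le S_k-\Gamma_k+C\Lambda+C\ell\sum_{j<k}\Big(\ip{v_j,\xi_j}^2+d\norm{v_j}^2+a^2\Gamma_j^2\Big).
\]
\end{lemma}
\begin{proof}
We first bound $J_j$, dropping the index. By convexity, $\mu(z^{-ab})/\mu(z)\le e^{abG(z)}$. Let $w_b=\frac12(1+b\,m(z^{-ab}))>0$. Lemma \ref{lem:calc}(iii) gives
\[
w_1+w_{-1}=1-a\dot m+\mathcal O(a^2),\qquad\frac{w_1-w_{-1}}{w_1+w_{-1}}=m+\mathcal O(a).
\]
Apply Hoeffding's lemma to the distribution proportional to $w_b$, and then Lemma \ref{lem:calc}(iv). Almost everywhere,
\begin{align}
\ln J&\le-a\dot m+aGm+Ca^2(1+G^2)\notag\\
&=a\beta r-a(\partial_\vartheta G-Gm)+Ca^2(1+G^2)
\ \le\ a\beta r-a\,\cL G+C(a^2G^2+1/n).\label{eq:J}
\end{align}

Now apply Lemma \ref{lem:rev} to $F_j(z)=\ip{v_j,\xi}-aG(z)$. By Lemma \ref{lem:calc}, $|G(z_j')|\le C\Gamma_j$ and
\[
B_j(z_j')\le|\ip{v_j,\xi_j}|+\sqrt d\norm{v_j}+Ca(\Gamma_j+\sqrt d).
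\]
After inserting \eqref{eq:J}, the terms $-a\cL_jG(z_j')$ appear on both sides and cancel. Also, $|r_j(z_j')-r_j(z_j)|\le Ca$ and $a\beta\sum_{j<k}r_j(z_j)-\Phi(z_k)=S_k-\Gamma_k$. Since $na^2\le1$, we obtain the stated inequality with its left side replaced by
\[
\sum_{j<k}\Big(\ip{v_j,\vartheta_j}-\ip{v_j,\xi_j}\,\partial_{\vartheta_j}\Phi(z_j')\Big).
\]

By Lemma \ref{lem:calc}(iii) and (iv), $|\partial_{\vartheta_j}\Phi(z_j')-m_j(z_j)|\le C/\sqrt n$. So replacing the derivative by $m_j(z_j)$ costs at most $C+C\sum_j\ip{v_j,\xi_j}^2$. Finally, Hoeffding's lemma and Markov's inequality give
\[
\sum_{j<k}\ip{v_j,\xi_j}\big(m_j(z_j)-b_j\big)\le10\Lambda+\tfrac12\sum_{j<k}\ip{v_j,\xi_j}^2
\]
with probability at least $1-e^{-10\Lambda}$.
\end{proof}

\subsection{The Regret Bound}

Let $K$ be the index of the last block of the epoch. Let $\mathcal V$ consist of $x^*$ and a $\frac12$-net of the unit sphere with at most $5^d$ points.

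\begin{lemma}[One Epoch]\label{lem:epoch}
There is a universal constant $C_1$ with the following property. For every $C_\rho\ge1$ there is a constant $C_2$ such that, if $c_a$ is small enough, then with probability at least $1-T^{-3}$, for all $k\le K$:
\begin{enumerate}
\item[(a)] $S_k\le\rho+2\Lambda$ and $\Gamma_k\le S_k+C_1\Lambda$;
\item[(b)] for every $v\in\mathcal V$ and every interval $I\subseteq[0,k)$,
\[
\sum_{j\in I}\ip{v,\vartheta_j-b_j\xi_j}\le C_2\ell\sqrt{d\sum_{j\in I}\big(\ip{v,\xi_j}^2+d\big)}\,;
\]
\item[(c)] $|\hat S_k-S_k|\le\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:master} with $v_j=\lambda v\one\{j\in I\}$, for all $k$, all intervals $I$, all $v\in\mathcal V$ and all $\lambda\in\{0\}\cup\{2^{-i}:0\le i\le2\ell\}$. The total failure probability is at most $T^3\cdot6^d\cdot4\ell\cdot3T^{-10d}\le T^{-5}$. By Azuma's inequality, with probability at least $1-T^{-5}$ we also have
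\begin{equation}\label{eq:azuma}
\Big|\sum_{j<k}\big(o_j-\beta r_j(z_j)\big)\Big|\le4\sqrt{n\ell},\qquad
\big|H_I-\beta\big(h(L_{j'})-h(L_j)\big)\big|\le4D_I\sqrt{\ell/|I|}
\end{equation}
for all $k$ and all dyadic $I=[j,j')$ whose probes finish before the horizon.

On these events we use induction on $k$. Put $\bar\Gamma=\rho+(C_1+2)\Lambda$. For $j<k$, the induction hypothesis gives $\Gamma_j\le\bar\Gamma$, and hence $\norm{\xi_j}\le\sqrt n\,\bar\Gamma$.

(a) We have $S_0\le1$. If $k\ge1$, the epoch survived block $k-1$, so $S_{k-1}\le\hat S_{k-1}+\Lambda\le\rho+\Lambda$. Thus $S_k\le S_{k-1}+a(1+\sqrt n\,\bar\Gamma)\le\rho+2\Lambda$ for small $c_a$. For small $c_a$ we also have $\ell na^2\bar\Gamma^2\le\Lambda$. The case $\lambda=0$ then gives $\Gamma_k\le S_k+C_1\Lambda$, with $C_1$ independent of $C_\rho$.

(b) For nonempty $I$, let $Z=\sum_{j\in I}(\ip{v,\xi_j}^2+d)$, which lies in $[d,2dn^3]$. By (a) and $\Gamma_k\ge0$, the left side of (b) is at most $(C_\rho+C)\Lambda/\lambda+C\ell\lambda Z$. The grid contains a $\lambda$ within a factor two of $\sqrt{d/Z}$. This choice gives (b).

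(c) The increment of $L$ over $I$ is $a\sum_{j\in I}b_j\xi_j$. Applying (b) over the net gives
\[
D_I\le a|I|+2aC_2\ell\sqrt{d|I|(n\bar\Gamma^2+d)}\le C_3\,a\ell\Lambda\sqrt{dn|I|},
\]
where $C_3$ depends only on $C_\rho$. Sum \eqref{eq:azuma} over the at most $2\ell$ intervals of $\mathcal P_k$. The increments of $h$ telescope, so
\[
|\hat S_k-S_k|\le4a\sqrt{n\ell}+\beta|h(L_0)|+8C_3\,a\ell^{5/2}\Lambda\sqrt{dn}.
\]
This is at most $\Lambda$ for small $c_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $C_\rho=2C_1+5$, and take $c_a$ small enough. For the fixed epoch, let
\[
R=\sum_{k\le K}\big(\ip{x^*,\vartheta_k}-r_k(z_k)\big),\qquad Q=\sum_{k\le K}\ip{x^*,\xi_k}^2 .
\]
Let $\mathsf{Coin}$ be the event that the coin of block $K$ shows heads. Let $\mathsf{End}$ be the event that block $K$ is the last of all $n$ blocks. Let $\mathsf{Gain}$ be the event that neither occurs, in which case $\hat S_K\ge\rho$.

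\emph{A pathwise bound.} Work on the event of Lemma \ref{lem:epoch}. Part (b), with $v=x^*$ and $I=[0,K)$, gives
\[
R\le2+\frac1a+C_2\ell\sqrt{d(Q+dn)}+\frac{Y}{a\beta},\qquad Y:=\beta\ip{x^*,L_K}-\beta h(L_K)-S_K .
\]
The first two terms account for block $K$ and for $L_0$. On $\mathsf{Gain}$, part (c) gives $Y\le-S_K\le-(\rho-\Lambda)$. In every case, Lemma \ref{lem:calc}(i) and part (a) give
\[
Y\le\Gamma_K-S_K-\beta|\ip{x^*,\xi_K}|\le C_1\Lambda-\beta|\ip{x^*,\xi_K}| .
\]
Since $2+C_2\ell d\sqrt n\le2/a$, we conclude that
\begin{equation}\label{eq:R}
R\le\frac3a+C_2\ell\sqrt{dQ}-\frac{|\ip{x^*,\xi_K}|}{a}\one_{\mathsf{Coin}}+\frac{C_1\Lambda-(\rho-\Lambda)\one_{\mathsf{Gain}}}{a\beta}.
\end{equation}
Off that event, \eqref{eq:R} fails by at most $2n+n\sqrt d/a+\rho/(a\beta)$. This adds at most $\Lambda/(a\beta)$ to $\E R$.

\emph{The effect of the coin.} By Cauchy--Schwarz, $\norm{\xi_k}_{\Sigma_k^{-1}}\ge|\ip{x^*,\xi_k}|/\sqrt{1+Q}$ for $k\le K$. Hence
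\[
\E\big[|\ip{x^*,\xi_K}|\one_{\mathsf{Coin}}\big]
=\tau\,\E\sum_{k\le K}\norm{\xi_k}_{\Sigma_k^{-1}}|\ip{x^*,\xi_k}|
\ge\tau\,\E\frac Q{\sqrt{1+Q}}\ge\tau\big(\E\sqrt Q-1\big).
\]
We have $\tau/a=\ell^2\sqrt d/(4c_a)\ge C_2\ell\sqrt d$. So the first three terms of \eqref{eq:R} have total expectation at most $4/a\le\Lambda/(a\beta)$.

On the other hand, $\norm{\xi_k}^2_{\Sigma_k^{-1}}=1-\det\Sigma_{k-1}/\det\Sigma_k$, with $\Sigma_{-1}=I$. These terms sum to at most $\ln\det\Sigma_K\le d\ln(1+n^3)\le4\Lambda$. Therefore
\[
\Pr[\mathsf{Coin}]=\tau\,\E\sum_{k\le K}\norm{\xi_k}_{\Sigma_k^{-1}}\le\tau\sqrt{4n\Lambda}=\tfrac12 .
\]

\emph{Summing over epochs.} We now have $\Pr[\mathsf{Gain}]\ge\frac12-\Pr[\mathsf{End}]$ and $\rho-\Lambda=(2C_1+4)\Lambda$. Thus
\[
\E R\le\frac{\Lambda}{a\beta}\Big(C_1+2-(2C_1+4)\big(\tfrac12-\Pr[\mathsf{End}]\big)\Big)=(2C_1+4)\frac{\Lambda}{a\beta}\Pr[\mathsf{End}].
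\]
This holds conditionally on the history before each epoch. There are at most $n$ epochs, and $\mathsf{End}$ occurs in exactly one of them. So the expected sum in \eqref{eq:blocks} is at most $(2C_1+4)\Lambda/(a\beta)$, and
\[
\Reg_T\le\mathcal O\Big(\frac{\ell\Lambda}{a\beta}\Big)=\mathcal O\Big(\frac{d^2\ell^{6}\sqrt n}{\varepsilon}\Big)\le\mathcal O\Big(\frac{d^2\sqrt T\log^6T}{\varepsilon}\Big).\qedhere
\]
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Draw the $\sigma_t$ independently and uniformly from $\{\pm1\}^d$. Set $\X_t=\{\pm\sigma_t/\sqrt d\}$ and $\theta_t=\upsilon_t\sigma_t/\sqrt d$, with noiseless rewards. In instance $0$, the signs $\upsilon_t$ are independent and uniform. For each of the $M=2^{d-1}$ sets $A\subseteq\{1,\dots,d\}$ of odd size, instance $A$ has $\upsilon_t=\chi_A(\sigma_t)=\prod_{i\in A}\sigma_{t,i}$. We write $\hat f(A)=\E_\sigma[f(\sigma)\chi_A(\sigma)]$.

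If $|A|=2j+1$, the majority of the coordinates in $A$ has correlation $\pm4^{-j}\binom{2j}{j}$ with $\chi_A$ \cite[Theorem 5.19]{odonnell}. Its absolute value is at least $(4j+1)^{-1/2}\ge(2d)^{-1/2}$. So in instance $A$, one of the linear policies $w=\pm\sum_{i\in A}e_i$ has expected reward at least $(2d)^{-1/2}$ per round.

Include the server's randomness in the transcript, and fix the transcript before round $t$. Let $q(o\mid\sigma,\upsilon)$ be the density of the next message, and let $q_*(o)$ be its minimum over $(\sigma,\upsilon)$. By LDP, $f_o(\sigma)=\frac12\big(q(o\mid\sigma,1)-q(o\mid\sigma,-1)\big)$ satisfies $|f_o|\le q_*(o)$. The message densities in the different instances satisfy $P_A(o)-P_0(o)=\hat f_o(A)$ and $P_A\ge q_*$. By Parseval's identity,
\[
\sum_A\mathrm{KL}(P_0\|P_A)\le\sum_A\int\frac{(P_0-P_A)^2}{P_A}\le\int q_*\le1 .
\]
By the chain rule, the divergence between the laws of the whole transcript is at most $T/M$ on average over $A$.

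Let $g_t(\sigma)\in[-1,1]$ be the mean sign of the action of user $t$, given the transcript and $\sigma_t=\sigma$. Her expected reward in instance $A$ is $\E_A\,\hat g_t(A)$. By Parseval's identity and Pinsker's inequality, its average over $A$ is at most
\[
M^{-1/2}+\sqrt{2T/M}\le4\sqrt{T/2^d}\le(8d)^{-1/2}.
\]
So the regret, averaged over $A$ and $(\sigma_t)$, is at least $T\big((2d)^{-1/2}-(8d)^{-1/2}\big)=T/\sqrt{8d}$. Some fixed sequence attains this value.
\end{proof}

\end{document}
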